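# Superposition Coding for K Receivers: The Worst-Case Fraction of Capacity Is Asymptotically (ln K)/K

Claude

*Autonomous unpublished manuscript*

**Abstract.** What fraction of the capacity region does a coding scheme achieve on every discrete memoryless broadcast channel with $K$ private messages? Time division guarantees $1/K$. Bergmans's superposition coding guarantees exactly $1/K$ as well, and so does Cover's when interference is treated as noise. We show that Cover's scheme, with maximum likelihood decoding and time sharing, guarantees $(1-o(1))(\ln K)/K$ as $K\to\infty$. We also show that Marton coding with arbitrary rate splitting and superposition, applied to blocks of any fixed length, guarantees at most $(1+\frac12+\dots+\frac1K)/K$. Thus Cover's original scheme has asymptotically the best guarantee in this family, and the whole family can fall short of capacity by a factor of order $K/\ln K$.

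## I. Introduction

The standard inner bounds for the broadcast channel rest on a few ideas. Cover [1] introduced superposition coding, and Bergmans [2] and Gallager [3] showed that it attains the capacity region of degraded channels. Marton [4] combined it with binning. Extensions to more receivers split the messages among layers that are decoded by different groups of receivers [5], [6].

Superposition coding has two variants. In Cover's *homogeneous* variant, each message has its own independent codebook, and the codewords are combined symbol by symbol. In Bergmans's *heterogeneous* variant, a fresh cloud of codewords is drawn around each cloud center. Wang, Şaşoğlu, Bandemer, and Kim [7] compared the two under maximum likelihood (ML) decoding. For two receivers, they proved that the homogeneous region contains the heterogeneous one, sometimes strictly. Their analysis uses the characterization of ML decoding by Bandemer, El Gamal, and Kim [8].

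That comparison does not say how close either variant comes to capacity, or how much the more elaborate schemes add. It is known that these schemes are also suboptimal. Padakandla and Pradhan [5] showed this for three receivers using coset codes. Huang, Liu, and Liu [9] recently showed it for two receivers, with a certified gap of order $10^{-6}$ nats. Salek and Smith [10] describe the two-receiver capacity region through stationary auxiliary variables of unbounded cardinality. None of these results determines how large the loss can be. To our knowledge, neither a multiplicative loss that grows with $K$ nor a universal guarantee of larger order than $1/K$ was known.

This paper determines the worst-case loss as $K\to\infty$. With ML decoding and time sharing, Cover's scheme achieves a fraction $(1-o(1))(\ln K)/K$ of the entire capacity region of every channel. Both homogeneity and the decoding of interference matter here, since the guarantee drops to $1/K$ if either is removed. In the other direction, adding rate splitting, binning, and coding over blocks of a fixed length cannot raise the guarantee above $H_K/K$, where $H_K=\sum_{j=1}^K1/j$.

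The gain comes from a feature pointed out in [7]: a homogeneous codebook has no fixed order of coarse and fine layers. We let the order vary within a codeword, as in the randomized time division of Hajek and Pursley [11]. A layer decoded by $j$ receivers then contributes rate $1/j$. The same harmonic sum arises in the scheme of Maddah-Ali and Tse [12] for channels with delayed state information. For the upper bound, we build channels from dense graphs whose small subgraphs are all sparse, using the probabilistic method of Erdős [13].

Section II defines the rate regions. Section III states and proves the results, and Section IV discusses their scope. Notation follows [14]. All alphabets are finite, $\log$ is to base 2, $[K]=\{1,\dots,K\}$, and $V_S=(V_k:k\in S)$.

## II. Rate Regions for the K-Receiver BC

Consider a discrete memoryless broadcast channel $p(y_1,\dots,y_K|x)$ with $K\ge2$. The messages $M_1,\dots,M_K$ are independent and uniform, and receiver $k$ wants $M_k$. Let $\mathscr C$ be the capacity region under average error probability, and let $C_k=\max_{p(x)}I(X;Y_k)$. Since $\mathscr C$ and all regions below depend only on the marginals $p(y_k|x)$, we take the outputs to be conditionally independent given $X$.

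### A. Homogeneous Superposition Coding (UV Scheme)

*Codebook generation:* Fix a pmf $\prod_kp(v_k)$ and a function $x(v_1,\dots,v_K)$. For each $k$, draw $2^{nR_k}$ independent sequences $v_k^n(m_k)$ with i.i.d. entries from $p(v_k)$.

*Encoding:* At time $i$, send $x(v_{1i}(m_1),\dots,v_{Ki}(m_K))$.

*Decoding:* By [8, Eq. (1)], the closure of the set of rates that this ensemble achieves under ML decoding is described as follows. For each $k$ there must be a set $D_k\subseteq[K]$ containing $k$ such that
$$\sum_{l\in E}R_l\le I(V_E;Y_k|V_{D_k\setminus E})\quad\text{for all }E\subseteq D_k.\tag{1}$$

Let $\mathscr R_{UV}$ be the closed convex hull of these rates over all pmfs and functions. For $K=2$, this is the region of [7], up to closure. Requiring $D_k=\{k\}$ amounts to treating interference as noise, and gives a region $\mathscr R_{\rm IAN}$.

### B. Heterogeneous Superposition Coding (UX Scheme)

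*Codebook generation:* Fix an order of the messages, say $1,\dots,K$, and a pmf $p(u_1,\dots,u_K)$ with $U_K=X$. For each $(m_1,\dots,m_k)$, draw $u_k^n(m_1,\dots,m_k)$ conditionally independently from $\prod_ip(u_{ki}|u_{1i},\dots,u_{k-1,i})$, given the codewords of the earlier layers.

*Encoding and decoding:* Send $u_K^n(m_1,\dots,m_K)$, and use ML decoding.

Let $\mathscr R_{UX}$ be the closed convex hull, over all orders and pmfs, of the rates at which the ensemble-average error probability vanishes.

### C. Marton Coding with Rate Splitting and Superposition

*Codebook generation:* Take any finite partially ordered set of layers. Write $\mathrm{an}(l)$ for the strict ancestors of layer $l$, and call a set of layers *closed* if it contains the ancestors of its members. Split each message into parts and assign the parts to layers. Let $r_l$ be the total rate assigned to layer $l$, and let $\tilde r_l\ge0$ be its excess rate for binning. Fix a joint pmf of a time-sharing variable $Q$, the layer variables $U_l$, and $X$. Each layer's codebook is superimposed on those of its ancestors. Put $\kappa_l=H(U_l|U_{\mathrm{an}(l)},Q)$.

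*Encoding:* The encoder looks for jointly typical codewords in the selected bins. The covering conditions are
$$\sum_{l\in E}\tilde r_l\ge\sum_{l\in E}\kappa_l-H(U_E|Q)\quad\text{for all closed }E.\tag{2}$$

*Decoding:* Receiver $k$ decodes a closed set $D_k$ that includes every layer carrying a part of $M_k$. The packing conditions are
$$\sum_{l\in D_k\setminus E}(r_l+\tilde r_l-\kappa_l)+H(U_{D_k}|U_E,Y_k,Q)\le0\quad\text{for all closed }E\subseteq D_k.\tag{3}$$

Let $\mathscr R_M$ be the closed convex hull of all rates satisfying (2) and (3) for some such scheme. It contains Marton's region [4], the unstructured region of [5], and the private-message regions of [6]. Let $\mathscr R_M^{(n)}$ be $1/n$ times the same region for $n$ uses of the channel. Independent layers without ancestors recover (1), and product pmfs recover single letters, so
$$\mathscr R_{\rm IAN}\subseteq\mathscr R_{UV}\subseteq\mathscr R_M\subseteq\mathscr R_M^{(n)}.$$

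Nonunique decoding drops (3) for those $E$ that contain all layers carrying parts of $M_k$. This does not enlarge the region. Indeed, (3) reads $\psi(D_k)\le\psi(E)$, where
$$\psi(E)=\sum_{l\in E}(r_l+\tilde r_l-\kappa_l)+H(U_E|Y_k,Q).$$
Replacing $D_k$ by a minimizer of $\psi$ among the dropped sets restores every inequality.

## III. Main Result

The *guarantee* of a scheme with region $\mathscr R$ is the largest $t$ such that $t\mathscr C\subseteq\mathscr R$ for every $K$-receiver channel. We denote it by $\eta(K)$, with the same indices as the region.

**Theorem 1.**

1. For every $K$, $\ \eta_{UX}(K)=\eta_{\rm IAN}(K)=1/K$.
2. There is an absolute constant $c$ such that, for all sufficiently large $K$,
$$\eta_{UV}(K)\ge\Big(1-\frac{c}{\ln\ln K}\Big)\frac{\ln K}{K}.$$
3. For every $K$ and $n$, $\ \eta_{UV}(K)\le\eta_M^{(n)}(K)\le H_K/K$.

In particular, $\eta_{UV}(K)$ and $\eta_M^{(n)}(K)$ are both $(1+o(1))(\ln K)/K$ as $K\to\infty$, uniformly in $n$.

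The upper bounds for Marton coding and for treating interference as noise come from one family of channels.

**Theorem 2.** For every $K$, $n$, and $\delta\in(0,1)$, there is a $K$-receiver channel such that:

- $[0,1-\delta]^K\subseteq\mathscr C\subseteq[0,1]^K$;
- every point of $\mathscr R_M^{(n)}$ has sum rate at most $H_K+\delta$;
- every point of $\mathscr R_{\rm IAN}$ has sum rate at most $1+\delta$.

Each region is convex and contains the $K$ single-user capacity points, so every guarantee is at least $1/K$. Letting $\delta\to0$ in Theorem 2 gives part 3 of Theorem 1 and $\eta_{\rm IAN}(K)=1/K$. The Appendix shows that $\eta_{UX}(K)\le1/K$. It remains to prove part 2 of Theorem 1, and Theorem 2.

### A. Proof of Theorem 1, Part 2

As $\mathscr R_{UV}$ is closed, it suffices to consider a rate vector $R$ achieved by a sequence of codes. We extract single-letter distributions from these codes.

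Put $Z_k=(M_k,Y_k^n)$. Pass to a subsequence along which the *leakages*
$$\Lambda_k(S)=\lim_{n\to\infty}\tfrac1nI(M_k;Z_S),\qquad k\notin S,$$
all exist. They are nondecreasing in $S$. Independence of the messages and conditional independence of the outputs give
$$\sum_{k\notin S}I(M_k;Z_S)\le I(M_{S^c};Y_S^n|M_S)\le I(X^n;Y_S^n)\le\sum_{l\in S}I(X^n;Y_l^n).$$
Hence
$$\sum_{k\notin S}\Lambda_k(S)\le\sum_{l\in S}C_l.\tag{4}$$

**Lemma 1.** For any distinct receivers $k_1,\dots,k_m$ and any $\epsilon>0$, there is a pmf $p(u_1,\dots,u_m,x)$ such that $U_{j-1}$ is a function of $U_j$ and
$$I(U_j;Y_{k_j}|U_{j-1})\ge R_{k_j}-\Lambda_{k_j}(\{k_1,\dots,k_{j-1}\})-\epsilon$$
for all $j$. Here $U_0$ is constant.

*Proof.* Relabel so that $k_j=j$. Let $T$ be uniform on $[n]$ and independent of everything else. Set
$$X=X_T,\qquad U_j=(T,Z_{[j-1]},M_j,Y_j^{T-1}).$$
Given $X_T$, the output $Y_{jT}$ is independent of $U_j$. So $(U_j,Y_{jT})$ has the same law as $(U_j,Y_j)$, where $Y_j$ is a fresh channel output. Since $U_{j-1}$ is a function of $(T,Z_{[j-1]})$,
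$$\begin{aligned}
I(U_j;Y_j|U_{j-1})&\ge H(Y_{jT}|T,Z_{[j-1]},Y_j^{T-1})-H(Y_{jT}|U_j)\\
&=\tfrac1nI(M_j;Y_j^n|Z_{[j-1]})\\
&\ge\tfrac1n\big[H(M_j)-I(M_j;Z_{[j-1]})-H(M_j|Y_j^n)\big].
\end{aligned}$$
Apply Fano's inequality and take $n$ large. ∎

Next we combine many such distributions in one homogeneous codebook. Choose a linearly ordered proper subset of the receivers, called *carriers*. Give each carrier $c$ an *audience* $S_c\subseteq[K]$ with $c\in S_c$. A *slot* $q$ is an increasing list of carriers $c_1<\dots<c_t$ together with a pmf $p_q(u_1,\dots,u_t,x)$.

If $c=c_j$ and $k\in S_{c_1}\cap\dots\cap S_{c_j}$, define
$$g_q(c,k)=I(U_j;Y_k|U_1,\dots,U_{j-1}),$$
evaluated under $p_q$. Otherwise put $g_q(c,k)=0$.

**Lemma 2.** Let $Q$ be a random slot taking finitely many values. Suppose that a nonnegative vector $R'$ vanishes off the carriers, and that $R'_c\le\mathsf E\,g_Q(c,k)$ for every carrier $c$ and every $k\in S_c$. Then $R'\in\mathscr R_{UV}$.

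*Proof.* For each slot $q$, apply the functional representation lemma [14, App. B] successively to $U_1,\dots,U_{t-1},(U_t,X)$. This gives independent variables $V_{q,1},\dots,V_{q,t}$ such that the first $j$ determine $U_1,\dots,U_j$ and all $t$ determine $X$. The input depends on the first $j-1$ of them only through $U_1,\dots,U_{j-1}$. Therefore
$$I(V_{q,j};Y_k|V_{q,1},\dots,V_{q,j-1})\ge I(U_j;Y_k|U_1,\dots,U_{j-1}).$$

Take these variables independent across slots and independent of $Q$. Let $V_c$ collect all $V_{q,j}$ for which $c$ is the $j$th carrier of slot $q$. Give one noncarrier the variable $Q$, and give the other noncarriers constants. The input is that of slot $Q$.

Receiver $k$ first decodes the zero-rate layer $Q$, and then the carriers $c$ with $k\in S_c$, in increasing order. Consider the step for $c$, and a slot $q$ with $c=c_j$ and $g_q(c,k)>0$. The carriers $c_1,\dots,c_{j-1}$ have already been decoded, and $c_{j+1},\dots,c_t$ have not. So the mutual information at this step is at least $\mathsf E\,g_Q(c,k)\ge R'_c$. By independence of the layers and the chain rule, these successive decoding conditions imply (1). If $k$ is a noncarrier, its own zero-rate layer is added to $D_k$ at no cost. ∎

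The logarithmic gain comes from groups with little mutual leakage.

**Lemma 3.** Let $w\ge2$, $h\ge1$, and $m=h2^ww^h$. Let $G$ be a set of $m$ receivers with $R_k-\Lambda_k(G\setminus\{k\})\ge g>0$ for all $k\in G$. Then $\mathscr R_{UV}$ contains the vector that gives rate $gh(H_w-1)/m$ to each member of $G$ and zero to the others.

*Proof.* Place $h2^w$ members of $G$ at each leaf of a $w$-ary tree of depth $h$. For an internal node $\nu$ and a set $F$ of at least two of its children, let $S_{\nu,F}$ be the set of receivers below $F$. These sets will be the audiences.

Each leaf lies under fewer than $h2^w$ audiences. We can therefore choose a distinct carrier in every audience, and some receivers remain noncarriers. Order the carriers by decreasing audience size, breaking ties arbitrarily.

Generate a random slot as follows. At the root $\nu$, put the children in a uniformly random order $\nu_1,\dots,\nu_w$, and record the sets
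$$S_{\nu,\{\nu_i,\dots,\nu_w\}},\qquad i=1,\dots,w-1.$$
Call the receivers below $\nu_i$ the *front* of the $i$th set. Move to $\nu_w$ and repeat until a leaf is reached. This produces a strictly decreasing sequence of audiences with disjoint fronts $\Delta_1,\dots,\Delta_t$.

Apply Lemma 1 to the receivers of $\Delta_1,\dots,\Delta_t$, listed in that order. As the $j$th variable of the slot, take the variable belonging to the last receiver of $\Delta_j$. By the chain rule, $g_q(c_j,k)\ge g-\epsilon$ for every $k\in\Delta_j$.

Fix a node $\nu$ at depth $e$, a set $F$ of its children, and $k\in S_{\nu,F}$. The probability that $S_{\nu,F}$ is recorded with $k$ in its front is
$$\frac{1}{w^e\,|F|\binom w{|F|}}.$$
This does not depend on $k$. By Lemma 2, the carrier of $S_{\nu,F}$ can be given $g-\epsilon$ times this number as its rate. There are $w^e$ nodes at depth $e$, so the sum rate is
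$$(g-\epsilon)\,h\sum_{j=2}^w\frac1j.$$
Average over all placements of $G$ in the tree to equalize the rates, and let $\epsilon\to0$. ∎

For a set $G$, let $R^G$ agree with $R$ on $G$ and vanish elsewhere. Define the time needed to serve $G$ by
$$\tau(G)=\inf\{t>0:R^G/t\in\mathscr R_{UV}\}.$$
By convexity, $\tau$ is subadditive over disjoint sets. Put $\lambda=\ln K$ and assume that $K$ is large. Groups whose rates are far apart can be served quickly.

**Lemma 4.** Let $G=\{k_1,\dots,k_m\}$ with $m<K$. Suppose that $0<C_{k_j}\le\lambda^2R_{k_j}$ and $R_{k_{j+1}}\ge3\lambda^2R_{k_j}$ for all applicable $j$. Then $\tau(G)\le2+m/\lambda^2$.

*Proof.* Relabel so that $k_j=j$. We have $\sum_{i<j}R_i\le R_j/(3\lambda^2-1)$. So (4) gives $\Lambda_j([j-1])\le R_j/2$.

Make each $i\in[m]$ a carrier with audience $\{i,\dots,m\}$. Give weight 2 to the slot that lists all carriers and uses the pmf of Lemma 1. For each $i<j$, give weight $R_i/C_j$ to a slot that lists only $i$, with $U_1=X$ distributed so as to attain $C_j$. Since $C_j\ge R_j$, the total weight $t$ is at most $2+m/\lambda^2$.

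Normalize the weights to a pmf. For carrier $i$, the first slot supplies rate $(R_i-2\epsilon)/t$ at receiver $i$. The slot indexed by $(i,j)$ supplies rate $R_i/t$ at receiver $j>i$. Apply Lemma 2 and let $\epsilon\to0$. ∎

We now partition the receivers into three types.

- *Receivers with $R_k\le C_k/\lambda^2$.* Serving them one at a time takes total time at most $K/\lambda^2$.

- *Receivers with many others of nearly the same rate.* Sort the remaining receivers into bins by rate, using intervals $[r,(1+1/\lambda)r)$ in which $r$ is an integer power of $1+1/\lambda$. Let $w=\lfloor\sqrt\lambda\rfloor$, and let $h$ be the largest integer with $m=h2^ww^h\le K/\lambda^8$. Then $h\ln w\ge\lambda-O(\sqrt\lambda)$, so
$$h(H_w-1)\ge\lambda\big(1-O(1/\ln\lambda)\big).$$
Suppose a bin $\mathcal B$ with lower endpoint $r$ has at least $K/\lambda^4$ members. Each has $C_k\le2\lambda^2r$. Choose a uniformly random subset $G'\subseteq\mathcal B$ of size $2m$, and a uniformly random $k\in G'$. Given $G'\setminus\{k\}$, the receiver $k$ is uniform on the rest of the bin. So (4) gives
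$$\mathsf E\,\Lambda_k(G'\setminus\{k\})\le\frac{2m\cdot2\lambda^2r}{|\mathcal B|-2m}\le\frac{8r}{\lambda^2}.$$
For some $G'$, therefore, at least $m$ members have leakage at most $16r/\lambda^2$. Take $m$ of them as $G$. By monotonicity of leakage, Lemma 3 applies with $g=r(1-16/\lambda^2)$, and
$$\tau(G)\le\frac m\lambda\big(1+O(1/\ln\lambda)\big).$$
Remove $G$, and repeat until every bin has fewer than $K/\lambda^4$ members. The removed groups take total time at most $(K/\lambda)(1+O(1/\ln\lambda))$.

- *The rest.* An interval $[r,3\lambda^2r]$ meets at most $\lambda^2$ bins, so it contains the rates of fewer than $P=\lceil K/\lambda^2\rceil$ remaining receivers. Sort these receivers by rate and deal them cyclically into $P$ groups. Consecutive rates within a group differ by a factor of more than $3\lambda^2$. By Lemma 4, the total time is at most $2P+K/\lambda^2$.

Adding the three contributions gives $\tau([K])\le(K/\lambda)(1+O(1/\ln\lambda))$. All implied constants are absolute, which proves part 2. ∎

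### B. Proof of Theorem 2

The channel restricts its inputs so that the signals seen by any two receivers are strongly dependent. A long repetition code pays for this dependence once. A code over short blocks must pay for it in every block, or else make one of the two signals known to both receivers.

**The channel.** Let $J$, $d>2K$, and $s$ be positive integers, to be chosen at the end. Put $s_j=2^js$ and $\theta=2^{-s_J}$.

**Lemma 5.** For all large multiples $N$ of $d$, there is a $K$-partite graph, each part a copy of $\mathbb F_2^N$, with the following properties.

(G1) Every set of $v\le2/\theta$ vertices spans at most $dv$ edges.

(G2) For any $K$ binary words of length $(1-2K/d)N$, there is a clique $(x_1,\dots,x_K)$ in which $x_k$ lies in part $k$ and begins with the $k$th word.

*Proof.* Join vertices in different parts independently with probability $p=2^{-2N/d}$. The probability that (G1) fails is at most
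$$\sum_{v=1}^{2/\theta}(K2^N)^v\,2^{v^2}p^{dv}=\sum_{v=1}^{2/\theta}(K2^{v-N})^v,$$
which tends to zero as $N\to\infty$.

For (G2), fix $k$, a word, and one vertex in each earlier part. There are $p^{-K}$ vertices in part $k$ that begin with this word. The probability that none is adjacent to all the fixed vertices is at most $(1-p^{K-1})^{p^{-K}}\le e^{-1/p}$. There are at most $K2^{KN}$ such choices. With probability tending to one, every clique required by (G2) can thus be built greedily. ∎

The input alphabet is the set of cliques $X=(X_1,\dots,X_K)$. Receiver $k$ observes
$$Y_k=(\Gamma_k,\Gamma_kX_k).$$
Here $\Gamma_k$ is a matrix of independent uniform bits with $N$ columns and a random number of rows, drawn independently for each receiver and each channel use. It has $s_j$ rows with probability $1/(Js_j)$, for $j=1,\dots,J$, and no rows otherwise. The expected number of rows is 1, so $C_k\le1$. The probability of having any rows is at most $1/s$.

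To approach rate 1 for every receiver, map independent uniform words to a clique by (G2), and repeat the clique $(1+1/d)N$ times. As $N\to\infty$, a receiver collects at least $(1+1/(2d))N$ rows with probability tending to one. These rows have rank $N$ with probability tending to one, in which case the receiver learns its word. This event is known to the receiver and independent of the input. An outer erasure code for each receiver shows that, for large $N$,
$$[0,1-3K/d]^K\subseteq\mathscr C.\tag{5}$$

**Information in one channel use.** For a random variable $W$ with $W\to X\to Y_k$, define the random variable
$$z_k(W)=\min\{-\log p(X_k|W),\,s_J\}.$$
For $z\ge0$, put
$$\varphi(z)=\frac1J\sum_{j=1}^J\min\{z/s_j,1\}.$$
The function $\varphi$ is nondecreasing, takes values in $[0,1]$, and is $(1/s)$-Lipschitz. Since $s_j=2s_{j-1}$, telescoping gives
$$\varphi(2z)\le\varphi(z)+1/J.\tag{6}$$

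**Lemma 6.** We have $|I(X;Y_k|W)-\mathsf E\,\varphi(z_k(W))|\le1/s$. Moreover, if $W'$ is a function of $W$, then $\mathsf E\,(z_k(W)-z_k(W'))^+\le1$.

*Proof.* Let $\Gamma$ have $s_j$ rows, and put $e_j=\mathsf E[-\log(p(X_k|W)+2^{-s_j})]$. Two distinct vectors have the same image under $\Gamma$ with probability $2^{-s_j}$. So Jensen's inequality over $\Gamma$ gives $H(\Gamma X_k|\Gamma,W)\ge e_j$.

This entropy is also at most the cross entropy with respect to the equal mixture of the true conditional pmf and the uniform pmf. That cross entropy is at most $e_j+1$. Since
$$\mathsf E\min\{z_k(W),s_j\}-1\le e_j\le\mathsf E\min\{z_k(W),s_j\},$$
the entropy is within 1 of $\mathsf E\min\{z_k(W),s_j\}$. Summing with weights $1/(Js_j)$ proves the first claim.

For the second, the positive part is at most $\log\big(1+p(X_k|W')/p(X_k|W)\big)$. The ratio has expectation at most 1, so Jensen's inequality applies. ∎

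The next lemma is the only place where (G1) is used. It says that if two nearly conditionally independent variables locate $X_k$ and $X_l$, then the conditioning variable nearly locates one of the two.

**Lemma 7.** Let $k\ne l$. Let $A$ and $A'$ be jointly distributed with $X$, and let $W$ be a function of each of them. Then
$$\mathsf E\big(\min\{z_k(W),z_l(W)\}-z_k(A)-z_l(A')\big)^+\le I(A;A'|W)+\log(1+10d).$$

*Proof.* Condition on a value of $W$. Let $\alpha$ and $\beta$ be the conditional pmfs of $X_k$ and $X_l$. All sums below run over edges $xx'$ between parts $k$ and $l$. Define
$$f(a,a')=1+\sum\frac{\mathsf P\{X_k=x|A=a\}\,\mathsf P\{X_l=x'|A'=a'\}}{\max\{\alpha(x),\beta(x'),\theta\}}.$$
When the positive part in the lemma is nonzero, both $z_k(A)$ and $z_l(A')$ are below the truncation level $s_J$. The term of the actual edge $X_kX_l$ then shows that the positive part is at most $\log f(A,A')$. This bound is trivial when the positive part is zero.

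By the variational inequality for relative entropy, $\mathsf E\log f$ is at most the mutual information between $A$ and $A'$ plus the logarithm of the mean of $f$ under the product of their marginals. That mean equals $1+\sum\min\{\alpha,\beta,\alpha\beta/\theta\}$, where $\alpha=\alpha(x)$ and $\beta=\beta(x')$. We bound the sum using
$$\min\{\alpha,\beta,\alpha\beta/\theta\}\le(\min\{\alpha,\beta\}-\theta)^++\theta\min\{1,\alpha/\theta\}\min\{1,\beta/\theta\}.\tag{7}$$

For $t\ge\theta$, let $v(t)\le2/\theta$ be the number of vertices in the two parts with probability greater than $t$. By (G1), the first terms in (7) sum to at most $\int_\theta^\infty d\,v(t)\,\mathrm dt\le2d$.

For the second terms, draw $1/\theta$ independent samples from each of $\alpha$ and $\beta$. A vertex $x$ is drawn with probability at least $\frac12\min\{1,\alpha(x)/\theta\}$, and likewise for $x'$. By (G1), the drawn vertices span at most $2d/\theta$ edges. Taking expectations shows that the second terms sum to at most $8d$.

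The mean of $f$ is thus at most $1+10d$. Average over $W$. ∎

The harmonic number enters through tournaments. For an order of $[K]$, let $P_k$ be the set of predecessors of $k$.

**Lemma 8.** Let $a_k,a_{k|l}\in[0,1]$ and $\gamma\ge0$ satisfy
$$\min\{a_{k|l},a_{l|k}\}\le\max\{a_k,a_l\}+\gamma\quad\text{for all }k\ne l.\tag{8}$$
Then, for a uniformly random order,
$$\mathsf E\sum_k\Big(\min_{l\in P_k}a_{k|l}-a_k\Big)\le H_K+K\gamma,$$
where an empty minimum equals 1.

*Proof.* By (8), we can orient each pair so that $l\to k$ implies $a_{k|l}\le\max\{a_k,a_l\}+\gamma$. Let $t_k$ be the least $a_l$ over predecessors $l$ with $l\to k$, or 1 if there are none. The $k$th summand is at most
$$\gamma+\int_0^1\mathbf 1\{a_k\le t<t_k\}\,\mathrm dt.$$

Fix $t<1$ and restrict the tournament to $\{k:a_k\le t\}$. The indicator equals 1 exactly when $k$ belongs to this set and precedes all its in-neighbors there. For a vertex of in-degree $e$, this has probability $1/(1+e)$.

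Let $e_1\le\dots\le e_m$ be the in-degrees. Counting edges among the first $j$ vertices gives Landau's inequalities [15], $\sum_{i\le j}(e_i-i+1)\ge0$. By convexity,
$$\frac1{1+e_j}\le\frac1j-\frac{e_j-j+1}{(1+e_j)^2}.$$
The weights $(1+e_j)^{-2}$ are nonincreasing, so summation by parts gives $\sum_j1/(1+e_j)\le H_m\le H_K$. Integrate over $t$. ∎

**The sum rate of Marton coding.** Consider any scheme satisfying (2) and (3) on $n$ uses of the channel, with rates $R_k$ per use. Fix an order of the receivers, and write $D_S=\bigcup_{l\in S}D_l$. Define
$$A_k=(Q,U_{D_k}),\qquad W_{kl}=(Q,U_{D_k\cap D_l}),\qquad B_k=(Q,U_{D_k\cap D_{P_k}}).$$
The sets $D_k\setminus D_{P_k}$ partition $D=D_{[K]}$. Add the inequalities (3) with $E=D_k\cap D_{P_k}$, and subtract (2) with $E=D$. The chain rule then gives
$$\begin{aligned}
n\sum_kR_k&\le H(U_D|Q)-\sum_kH(A_k|B_k,Y_k^n)\\
&=\sum_k\big[I(A_k;Y_k^n|B_k)-I(A_k;A_{P_k}|B_k)\big].
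\end{aligned}\tag{9}$$
The left side is nonnegative, and each $I(A_k;Y_k^n|B_k)$ is at most $n$. An order beginning with $l,k$ therefore shows that
$$I(A_k;A_l|W_{kl})\le Kn\quad\text{for all }k\ne l.\tag{10}$$

We next reduce to single channel uses. Condition on the row counts $\rho_1,\dots,\rho_n$ at receiver $k$, which are observed and independent of the input. Patterns with exactly one nonzero count contribute at most $\sum_iI(A_k;Y_{ki}|B_k)$. Patterns with two or more contribute at most
$$\mathsf E\sum_{i\ne i'}\rho_i\mathbf 1\{\rho_{i'}\ne0\}\le n^2/s.$$
Hence
$$I(A_k;Y_k^n|B_k)\le\sum_{i=1}^nI(A_k;Y_{ki}|B_k)+n^2/s.\tag{11}$$

Fix $i$, and define $z_k(\cdot)$ using the input at time $i$. Put
$$a_k=\varphi(z_k(A_k)),\qquad a_{k|l}=\varphi(z_k(W_{kl})),$$
$$\xi=\sum_{k<l}\big(\min\{z_k(W_{kl}),z_l(W_{kl})\}-z_k(A_k)-z_l(A_l)\big)^+.$$
These random variables do not depend on the order. By Lemma 7 and (10),
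$$\mathsf E\,\xi\le\Xi:=K^2\big(Kn+\log(1+10d)\big).$$
The Lipschitz property and (6) give
$$\min\{a_{k|l},a_{l|k}\}\le\varphi\big(2\max\{z_k(A_k),z_l(A_l)\}+\xi\big)\le\max\{a_k,a_l\}+\frac1J+\frac\xi s.$$
So (8) holds at every sample point, with $\gamma=1/J+\xi/s$.

For $l\in P_k$, the variable $W_{kl}$ is a function of $B_k$. Therefore
$$\varphi(z_k(B_k))\le\min_{l\in P_k}a_{k|l}+\frac1s\sum_{l\in P_k}\big(z_k(B_k)-z_k(W_{kl})\big)^+.$$
Since $B_k$ is a function of $A_k$, both parts of Lemma 6 now give
$$\begin{aligned}
I(A_k;Y_{ki}|B_k)&=I(X^n;Y_{ki}|B_k)-I(X^n;Y_{ki}|A_k)\\
&\le\mathsf E\Big[\min_{l\in P_k}a_{k|l}-a_k\Big]+\frac{K+2}s.
\end{aligned}$$
Substitute this and (11) into (9), and drop the subtracted terms in (9). Average over all orders and apply Lemma 8 at each sample point. We obtain
$$\sum_kR_k\le H_K+\frac KJ+\frac{K(\Xi+K+2+n)}s.\tag{12}$$

**Treating interference as noise.** Here the block length is 1, the variables $A_k=V_k$ are independent, and every $W_{kl}$ is constant. Thus $a_{k|l}=a'_k$ does not depend on $l$, and again $\mathsf E\,\xi\le\Xi$. By (8), the intervals $[a_k,a'_k-\gamma)\subseteq[0,1]$ are pairwise disjoint. So $\sum_k(a'_k-a_k)\le1+K\gamma$, and Lemma 6 gives
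$$\sum_kI(V_k;Y_k)\le1+\frac KJ+\frac{K(\Xi+2)}s.\tag{13}$$

Finally, choose $d\ge3K/\delta$ and $J\ge2K/\delta$. Next choose $s$ so that the last term of (12) is at most $\delta/2$. Then take $N$ large enough for Lemma 5 and (5). Bounds (12) and (13) are linear in the rates, so they extend to the closed convex hulls. Together with (5) and $C_k\le1$, they prove Theorem 2. ∎

## IV. Discussion

Rate splitting improves the error term in Theorem 1. With it, an audience no longer needs a carrier of its own. Lemma 3 can then be run with $h=1$, one receiver per leaf, and $w=m=\lfloor K/\lambda^8\rfloor$, giving sum rate $g(H_m-1)$. The other losses in Section III-A have relative order $1/\lambda$. Hence
$$\ln K-O(\ln\ln K)\le K\eta_M^{(n)}(K)\le\ln K+1.$$

The channels of Theorem 2 have very large alphabets, and they depend on $n$. The dependence on $n$ is unavoidable, because on any fixed channel the regions $\mathscr R_M^{(n)}$ approach $\mathscr C$.

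Theorem 1 does not determine $\eta_{UV}(K)$ or $\eta_M^{(n)}(K)$ exactly for general $K$. We also make no claim about the coset-code region of [5]. The proof of (12) uses the rate constraints only through (9), so it applies to any inner bound satisfying that inequality. Whether some computable inner bound has a guarantee of larger order than $(\ln K)/K$ remains open.

## Appendix: The Guarantee of Heterogeneous Superposition Coding

We use the $K$-receiver version of the example in [7]. The input consists of $K$ bits and $Y_k=X_k$, so $\mathscr C=[0,1]^K$. It suffices to show that every heterogeneous ensemble fails when $\sum_kR_k>1$.

Consider the last message in the layering order that has positive rate. Let it take $\mu$ values, and let the earlier messages jointly take $\mu'$ values. The codebook consists of $\mu'$ clouds of $\mu$ codewords. Its law is unchanged if the labels in each cloud are permuted independently and uniformly. Condition on the codebook before these permutations.

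Fix a decoder for this message, that is, a map $\{0,1\}^n\to[\mu]$. Let $L$ be the number of correctly decoded codewords in one cloud. Any $t$ given codewords of the cloud are all correct with probability at most $(\mu-t)!/\mu!$. Hence
$$\mathsf E\,2^L=\sum_t\mathsf E\binom Lt\le\sum_t\frac1{t!}\le e.$$
The permutations of different clouds are independent, and there are $\mu^{2^n}$ decoders. By Markov's inequality and the union bound, the probability that some decoder is correct on at least half of all codewords is at most
$$\mu^{2^n}e^{\mu'}2^{-\mu\mu'/2}.$$
This tends to zero, since $\mu\to\infty$, $\log\mu=O(n)$, and $\mu\mu'/2^n$ grows exponentially. So the ML error probability does not vanish. Every point of $\mathscr R_{UX}$ has sum rate at most 1, and $\eta_{UX}(K)\le1/K$. ∎

## References

[1] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, no. 1, pp. 2–14, 1972.

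[2] P. P. Bergmans, "Random coding theorem for broadcast channels with degraded components," *IEEE Trans. Inf. Theory*, vol. 19, no. 2, pp. 197–207, 1973.

[3] R. G. Gallager, "Capacity and coding for degraded broadcast channels," *Probl. Inf. Transm.*, vol. 10, no. 3, pp. 3–14, 1974.

[4] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 3, pp. 306–311, 1979.

[5] A. Padakandla and S. S. Pradhan, "Achievable rate region for three user discrete broadcast channel based on coset codes," arXiv:1207.3146.

[6] H. Romero and M. K. Varanasi, "Rate splitting, superposition coding and binning for groupcasting over the broadcast channel: A general framework," arXiv:2011.04745.

[7] L. Wang, E. Şaşoğlu, B. Bandemer, and Y.-H. Kim, "A comparison of superposition coding schemes," arXiv:1302.1258.

[8] B. Bandemer, A. El Gamal, and Y.-H. Kim, "Optimal achievable rates for interference networks with random codes," arXiv:1210.4596.

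[9] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869.

[10] F. Salek and G. Smith, "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853.

[11] B. E. Hajek and M. B. Pursley, "Evaluation of an achievable rate region for the broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, no. 1, pp. 36–46, 1979.

[12] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," *IEEE Trans. Inf. Theory*, vol. 58, no. 7, pp. 4418–4431, 2012.

[13] P. Erdős, "Graph theory and probability," *Canad. J. Math.*, vol. 11, pp. 34–38, 1959.

[14] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[15] H. G. Landau, "On dominance relations and the structure of animal societies: III. The condition for a score structure," *Bull. Math. Biophys.*, vol. 15, pp. 143–148, 1953.
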